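# Regret Bounds for Monotone Bandit Allocations with Independence of Irrelevant Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a bandit allocation rule can learn if it must be both pointwise monotone and independent of irrelevant alternatives (IIA). Whether low regret is possible under these two constraints was left open by Babaioff, Sharma and Slivkins, whose rule has regret $\tilde O(K^{1/3}T^{2/3})$ for $K$ agents and $T$ rounds. For stochastic clicks we show that the minimax regret is $\Theta(\sqrt{KT\log K})$ when $T\ge K\ln^3K$. This rate is attained by a deterministic rule and exceeds the unconstrained rate by a factor $\sqrt{\log K}$. For adversarial clicks, square-root regret is impossible already with three agents: every IIA rule, monotone or not, has regret $\tilde\Omega(K^{3/7}T^{4/7})$. Among IIA rules that ignore the clicks of agents who bid zero, the minimax adversarial regret is $\tilde\Theta(K^{1/3}T^{2/3})$.

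## 1 Introduction

In a pay-per-click auction, $K$ agents each submit a bid for a click. An allocation rule then shows one agent's ad in each of $T$ rounds and observes only whether that ad is clicked. If the bids are the true values, maximizing welfare is a multi-armed bandit problem. The quality of a rule is measured by its *regret* against the best fixed agent. Without further constraints the minimax regret is $\Theta(\sqrt{KT})$, for both stochastic and adversarial clicks [1, 2].

Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [5] initiated the study of incentives in this setting. Two conditions on allocation rules are central to [4]. A rule is *pointwise monotone* if an agent cannot lose a round by raising her bid. It satisfies *independence of irrelevant alternatives* (IIA) if she cannot, by changing her bid, move a round from one rival to another. The first condition is what makes truthful payments possible. The second prevents an agent from acting as a spoiler.

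Monotonicity alone is known to be compatible with fast learning. Deterministic truthful mechanisms face $\Omega(T^{2/3})$ lower bounds, but these come from the need to compute payments [4, 5]. Babaioff, Kleinberg and Slivkins [3] removed that obstacle by randomization and gave a monotone rule, NewCB, with stochastic regret $O(\sqrt{KT\log T})$. The adversarial case was posed by Slivkins [6] and recently solved with regret $O(\sqrt{KT\log 2K})$ [7].

These results do not provide IIA. To our knowledge, the best previous rules with both properties fix their exploration in advance and have regret $\tilde O(K^{1/3}T^{2/3})$ [4]. The existence of low-regret rules that are both pointwise monotone and IIA is stated as an open question in [4, footnote 5].

We answer the question in both click models.

| Clicks | Unconstrained rules | Pointwise monotone IIA rules |
|---|---|---|
| Stochastic, $T\ge K\ln^3K$ | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT\log K})$ |
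| Adversarial | $\Theta(\sqrt{KT})$ | $\tilde\Omega(K^{3/7}T^{4/7})$ |
| Adversarial, zero bidders ignored | $\Theta(\sqrt{KT})$ | $\tilde\Theta(K^{1/3}T^{2/3})$ |

The condition in the last row holds for every rule that runs a bandit algorithm on the bid-weighted clicks. Both adversarial lower bounds use only a distributional form of IIA and do not use monotonicity.

The stochastic rule, given in Section 3, takes designated rounds and nested confidence intervals from NewCB. It uses them to evaluate, lazily, a system of indices that does not depend on the bids. The matching lower bound in Section 4 shows that a monotone IIA rule must compute the OR of $K-1$ separate tests on every click realization. A direct-sum property of decision trees then limits the average test to about $T/K$ observations.

The adversarial bound in Section 5 lets a spoiler lead during one time window, which makes it expensive to learn about the other agents there. By IIA, the rule can make little use of that window even when the spoiler bids low. We apply this to all dyadic windows.

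## 2 Model and Preliminaries

**Basic notation.** We write $[K]=\{1,\dots,K\}$, and $(u,v]$ for the rounds $u+1,\dots,v$. The relative entropy between Bernoulli distributions is $\mathrm{kl}(p,q)$. Throughout, $3\le K\le T$.

**Allocation rules.** A bid profile is $b\in[0,1]^K$. A click realization $\rho$ specifies a bit $\rho_t(i)$ for each round and agent, and we call $(\rho_t(i))_{t\le T}$ the *row* of agent $i$. A deterministic rule shows an agent $a_t=a_t(b,\rho)$ that depends only on $b$ and on the observed clicks $\rho_\tau(a_\tau)$, $\tau<t$. A randomized rule draws a seed, independently of $b$ and $\rho$, and follows the deterministic rule that the seed specifies.

**Definition 1** ([4]). Let $b,b'$ range over profiles that differ only in the bid of one agent $s$. A deterministic rule is

- *pointwise monotone* if $a_t(b,\rho)=s$ and $b'_s\ge b_s$ imply $a_t(b',\rho)=s$;
- *IIA* if $a_t(b,\rho)=i\ne s$ implies $a_t(b',\rho)\in\{i,s\}$.

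Both conditions are required for all $t$ and $\rho$. A randomized rule has one of these properties if it has it for every seed.

**Regret.** The *adversarial regret* of a rule is
$$\sup_{b,\rho}\Big(\max_i\sum_{t=1}^T b_i\rho_t(i)-\mathbb E\sum_{t=1}^T b_{a_t}\rho_t(a_t)\Big).$$
If this is at most $R$ and the clicks are independent with means $\mu_t(i)$, then for all $b$ and $i$,
$$\mathbb E\sum_{t=1}^T\big(b_i\mu_t(i)-b_{a_t}\mu_t(a_t)\big)\le R.\tag{1}$$
The *stochastic regret* is the least $R$ such that (1) holds whenever the means do not depend on $t$.

### 2.1 Two basic facts

**Lemma 1.** *Under a deterministic pointwise monotone IIA rule, the winner of a round still wins it after any of the other agents lower their bids.*

*Proof.* Lower one bid at a time. By monotonicity, the agent whose bid is lowered does not become the winner. By IIA, no third agent does. ∎

The next lemma is the usual change of measure for bandits, as in [2].

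**Lemma 2.** *Fix a rule and the bids. Let $P,P'$ be product distributions of clicks that differ only for agent $i$ in a set $W$ of rounds. Suppose that these clicks have mean $1/2$ under $P$ and means within $x\le1/4$ of $1/2$ under $P'$. Let $N$ count the rounds of $W$ in which $i$ is shown. Then the two laws of the seed, the transcript of the run, and the rows of all other agents are within total variation distance $x\sqrt{2\,\mathbb E_PN}$.*

*Proof.* For $|y|\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+y)=-\frac12\ln(1-4y^2)\le4y^2$. By the chain rule, the relative entropy between the two laws is at most $4x^2\,\mathbb E_PN$. Apply Pinsker's inequality. ∎

## 3 A Monotone IIA Rule for Stochastic Clicks

Assign the rounds to the agents in round-robin order, and call the agent assigned to a round its *owner*. Put
$$M=\lceil T/K\rceil,\qquad c(x)=\sqrt{\frac{\ln(KM/x)}{2x}}\quad(0<x\le M).$$
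Let $\hat\mu_{i,k}$ be the average of $\rho_t(i)$ over the first $k$ rounds owned by $i$.

> **Algorithm 1.** Initially every agent $i$ is active and has the interval $[A_i,B_i]=[0,1]$. In each round, with owner $o$:
>
> 1. Set $I_o=B_o$, and $I_i=A_i$ for $i\ne o$.
> 2. Show the active agent maximizing $b_iI_i$, breaking ties toward the smallest $i$.
> 3. If $o$ was not shown, make $o$ inactive.
> 4. If $o$ was shown and this is her $k$-th own round with $k\in\{1,2,4,\dots\}$, replace $A_o$ and $B_o$ by the projections of $\hat\mu_{o,k}-c(k)$ and $\hat\mu_{o,k}+c(k)$ onto her current interval.

**Theorem 3.** *Algorithm 1 is deterministic, pointwise monotone and IIA. Its stochastic regret is $O(\sqrt{KT\log K})$. If every suboptimal agent has $b_i\mu(i)\le\max_j b_j\mu(j)-\Delta$, where $0<\Delta\le 1$, the regret is also $O(K\log T/\Delta)$.*

*Proof.* We first identify the algorithm with an index rule and then bound the error of the indices.

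**Monotonicity and IIA.** Consider an *ideal* rule with access to all of $\rho$. It makes the update of step 4 whether or not the owner is shown, and in step 2 it maximizes over all agents. Its indices do not depend on the bids. Thus changing $b_s$ changes only the score of $s$, in the same direction, so the ideal rule is pointwise monotone and IIA.

We show by induction that Algorithm 1 makes the same choices. An active agent has been shown in all her own rounds, so her interval is the same under both rules. An inactive agent $o$ once lost her own round to some $j$. At that time $b_jA_j$ beat $b_oB_o$ under the tie-breaking order. Since intervals are nested, every later ideal index of $j$ is at least that $A_j$, and every later ideal index of $o$ is at most that $B_o$. So $j$ beats $o$ in all later rounds. The ideal winner is therefore active, and the two rules agree.

**Accuracy of the indices.** Let $Z$ be the maximum of $(|\hat\mu_{i,k}-\mu(i)|-c(k))^+$ over all updates of the ideal rule. For $z>0$, Hoeffding's inequality gives
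$$\Pr[Z\ge z]\le 2K\sum_{k\in\{1,2,4,\dots\}}\frac{k}{KM}e^{-2kz^2}\le\frac4M\int_0^\infty e^{-2xz^2}dx=\frac{2}{Mz^2}.\tag{2}$$
An update replaces $A_i$ by at most $\max\{A_i,\hat\mu_{i,k}-c(k)\}$. Hence $A_i\le\mu(i)+Z$ at all times, and likewise $B_i\ge\mu(i)-Z$.

Consider a round $t$ with $k=\lfloor(t-1)/K\rfloor\ge1$. Each agent's latest update used more than $k/2$ clicks. Since $c$ is decreasing, each interval has length at most $2w_k$, where
$$w_k=c(k/2)=\sqrt{\ln(2KM/k)/k}.$$
So $|I_i-\mu(i)|\le Z+2w_k$ for all $i$, and
$$r_t:=\max_i b_i\mu(i)-b_{a_t}\mu(a_t)\le2Z+4w_k.\tag{3}$$

**Regret bounds.** By (2), $\mathbb EZ\le2\sqrt{2/M}$. Comparing the sum with an integral and applying Jensen's inequality gives
$$\sum_{k=1}^Mw_k\le2\sqrt M\int_0^1\sqrt{\ln 2K+2\ln(1/y)}\,dy\le2\sqrt{M(\ln2K+2)}.$$
Since $T/K\le M\le2T/K$, summing (3) bounds the regret by
$$K+4\sqrt{2KT}+8\sqrt{2KT(\ln2K+2)}.$$

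Under the gap assumption, $r_t$ is either zero or at least $\Delta$. Then (3) implies
$$r_t\le4Z\,\mathbf 1\{4Z\ge\Delta\}+8w_k\mathbf 1\{8w_k\ge\Delta\}.$$
By (2), $\mathbb E[Z\mathbf 1\{Z\ge z\}]\le4/(Mz)$, so the first term contributes at most $64K/\Delta$ in total. With $\Lambda=\ln(2KM)$, the second term vanishes for $k>64\Lambda/\Delta^2$ and contributes at most $128K\Lambda/\Delta$. The first $K$ rounds add at most $K$. ∎

## 4 A Matching Lower Bound

An unconstrained algorithm can give extra observations to the few agents who look best. We show that a monotone IIA rule cannot benefit from this, because it must behave consistently even on realizations where every agent needs extra observations.

For a Boolean function $f$, let $D(f)$ be the least depth of a deterministic decision tree computing it. We use the following folklore fact, proved in the appendix.

**Lemma 4.** *If $f_1,\dots,f_n$ depend on disjoint sets of variables and none is identically $1$, then $D(f_1\vee\dots\vee f_n)\ge\sum_iD(f_i)$.*

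**Theorem 5.** *Let $n=K-1\ge16$ and $T\ge n\ln^3n$. Every pointwise monotone IIA rule, possibly randomized, has stochastic regret at least $\frac1{64}\sqrt{nT\ln n}$.*

For $K\le16$, the $\Omega(\sqrt{KT})$ bound for Bernoulli bandits [2] already has this order.

*Proof.* Put $\Delta=\frac18\sqrt{n\ln n/T}$, so that $\Delta\le1/(8\ln n)$. Suppose that the regret is $R<\Delta T/8$.

Call agent $K$ the *reference* and agents $1,\dots,n$ the *challengers*. The reference always bids $1$. We use three kinds of profile:

- in $b^{\rm low}$, all challengers bid $1/2$;
- in $b^{\rm all}$, all challengers bid $1$;
- in $b^i$, challenger $i$ bids $1$ and the other challengers bid $1/2$.

Under $P_0$, the reference has click mean $\frac12+\Delta$ and each challenger has mean $\frac12$. The distribution $P_i$ raises the mean of challenger $i$ to $\frac12+2\Delta$.

**Conditioning on the low run.** Let $\sigma$ consist of the seed, the reference's row, and the transcript of the entire run at $b^{\rm low}$. Given the seed, the realizations producing $\sigma$ form a subcube: the clicks recorded in $\sigma$ are fixed and all others are free. Under each of our distributions, the free clicks remain independent with their original means.

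By (1), the run at $b^{\rm low}$ under $P_0$ shows challengers at most $4R$ times in expectation. Lemma 2 and Jensen's inequality give, for the laws of $\sigma$,
$$\frac1n\sum_{i=1}^n\mathrm{TV}(P_0^\sigma,P_i^\sigma)\le\Delta\sqrt{32R/n}\le\sqrt{\Delta\ln n/16}<\frac18.\tag{4}$$

**The rule computes an OR.** Fix $\sigma$ and a round $t$. On the subcube of $\sigma$, define
$$f_i(\rho)=\mathbf 1\{a_t(b^i,\rho)=i\}.$$
This function depends only on the free clicks in row $i$. Indeed, if the run at $b^i$ shows $j\ne i$ in some round, then by Lemma 1 the run at $b^{\rm low}$ also shows $j$ in that round. That click is therefore fixed by $\sigma$.

Next, we claim that
$$\mathbf 1\{a_t(b^{\rm all},\rho)\ne K\}=f_1\vee\dots\vee f_n.\tag{5}$$
If challenger $i$ wins at $b^{\rm all}$, then Lemma 1 gives $f_i=1$. If the reference wins at $b^{\rm all}$, then she wins at every $b^i$, so every $f_i$ is zero.

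The run at $b^{\rm all}$ evaluates the left side of (5) by reading fewer than $T$ clicks. By Lemma 4, unless some $f_i$ is identically $1$,
$$\sum_{i=1}^nD(f_i)\le T.\tag{6}$$

**Short tests are inaccurate.** Let $g_i=P_0(f_i=1\mid\sigma)$ and $h_i=P_i(f_i=1\mid\sigma)$, and let $\bar g,\bar h$ be their averages over $i$. By (5) and independence,
$$e:=P_0\big(a_t(b^{\rm all},\rho)\ne K\mid\sigma\big)=1-\prod_i(1-g_i).$$
We show that
$$\bar h\le\tfrac12+e.\tag{7}$$
This is trivial if $e>1/2$. Otherwise no $f_i$ is identically $1$, so (6) holds. Also $\sum_ig_i\le\ln2$, so $\bar g\le1/n$.

We now argue as in Fano's inequality. The chain rule and data processing, applied to an optimal tree for $f_i$, give
$$\mathrm{kl}(h_i,g_i)\le D(f_i)\,\mathrm{kl}(\tfrac12+2\Delta,\tfrac12)\le16\Delta^2D(f_i).$$
By convexity of $\mathrm{kl}$ and (6),
$$\bar h\ln n-\ln2\le\mathrm{kl}(\bar h,\bar g)\le\frac{16\Delta^2T}{n}=\frac{\ln n}4.$$
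As $n\ge16$, this gives $\bar h\le1/2$ and proves (7).

**Regret bound.** Average (7) over $\sigma$ under $P_0$ and use (4). For every $t$,
$$\frac1n\sum_{i=1}^nP_i\big(a_t(b^i,\rho)=i\big)\le\frac58+P_0\big(a_t(b^{\rm all},\rho)\ne K\big).$$
Under $(P_i,b^i)$ agent $i$ is best by a margin of $\Delta$, and under $(P_0,b^{\rm all})$ the reference is best by that margin. Summing over $t$ and applying (1) yields $T-R/\Delta\le5T/8+R/\Delta$. Hence $R\ge3\Delta T/16$, a contradiction. ∎

## 5 Adversarial Clicks

The lower bounds in this section need only the following consequence of IIA.

**Definition 2.** A randomized rule is *weakly IIA* if, for all $\rho$ and $t$, all profiles $b,b'$ differing only in the bid of $s$, and all $i\ne s$,
$$\Pr[a_t(b,\rho)=i]\le\Pr\big[a_t(b',\rho)\in\{i,s\}\big].\tag{8}$$
A rule *ignores zero bidders* if the law of $a_t(b,\rho)$ does not depend on the rows of agents who bid zero.

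Every IIA rule is weakly IIA. So is every rule in which raising one bid never increases another agent's probability of being shown, since whatever $i$ then loses is gained by $s$.

**Theorem 6.** *Every weakly IIA rule has adversarial regret*
$$\Omega\big(K^{3/7}T^{4/7}/\log^{8/7}T\big).$$
*If it also ignores zero bidders, its adversarial regret is*
$$\Omega\big(K^{1/3}T^{2/3}/\log T\big).$$

Fix a weakly IIA rule with adversarial regret $R>0$. Split the agents into $n=\lceil K/2\rceil\ge2$ *contenders* and $m=\lfloor K/2\rfloor\ge1$ *spoilers*. In the profile $b$, contenders bid $1$. Spoilers bid $0$ if the rule ignores zero bidders, and $1/2$ otherwise. The profile $b^s$ raises the bid of spoiler $s$ to $1$.

Fix parameters $0<\delta\le1/4$ and $0<\varepsilon\le\kappa\le1/4$. Under $P_{i,u}$, all clicks are independent with mean $1/2$, except that contender $i$ has mean $\frac12+\delta$ after round $u$. We indicate the bids by a superscript and define
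$$q_t(u)=\frac1n\sum_{\text{contenders }i}P^b_{i,u}(a_t=i).$$
Put $\alpha=0$ if the rule ignores zero bidders, and $\alpha=\kappa\sqrt{8R/m}$ otherwise.

The next lemma bounds what the rule gains from one additional window of evidence.

**Lemma 7.** *Let $u\ge0$ and $L\ge1$ be integers with $v=u+L<T$, and let $w=\min\{v+L,T\}$. Then*
$$\sum_{t\in(v,w]}\big(q_t(u)-q_t(v)\big)\le L\Big(2\alpha+\delta\sqrt{\frac{2R}{\varepsilon n}}+\frac\varepsilon\kappa\Big)+\frac{2R}\kappa.$$

*Proof.* Fix a contender $i$ and a spoiler $s$. For $x\in\{u,v\}$, obtain $\tilde P_{i,x}$ from $P_{i,x}$ by changing the mean of $s$ to $\frac12+\varepsilon$ on $(u,v]$ and to $\frac12-\kappa$ on $(v,w]$. We make three estimates and then combine them using (8).

**A low bidder is rarely observed.** Under $P^b_{i,x}$, agent $i$ is weakly best in every round, and each spoiler is worse by at least $1/4$. By (1),
$$\sum_{\text{spoilers }s'}\ \sum_{t=1}^TP^b_{i,x}(a_t=s')\le4R.\tag{9}$$
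Let $\alpha_{i,s,x}$ be the largest, over $t$, total variation distance between the laws of $a_t$ under $P^b_{i,x}$ and $\tilde P^b_{i,x}$. Its average over $s$ is at most $\alpha$. This holds by definition if the rule ignores zero bidders. Otherwise it follows from Lemma 2, (9) and Jensen's inequality.

**A high bidder hides the window.** Let $\tau_{i,s}$ be the total variation distance between the runs under $\tilde P^{b^s}_{i,v}$ and $\tilde P^{b^s}_{i,u}$. These two click distributions differ only in row $i$ on $(u,v]$.

Consider the auxiliary distribution in which all means are $1/2$, except that $s$ has mean $\frac12+\varepsilon$ on $(u,v]$. At bids $b^s$, agent $s$ is then weakly best in every round. By (1), contenders are shown at most $R/\varepsilon$ times in expectation during $(u,v]$. Through round $v$, the auxiliary distribution agrees with $\tilde P_{i,v}$ for every $i$. Lemma 2 and Jensen's inequality therefore give
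$$\frac1n\sum_i\tau_{i,s}\le\delta\sqrt{\frac{2R}{\varepsilon n}}.\tag{10}$$

**The high bidder must then be dropped.** Under $\tilde P^{b^s}_{i,v}$, no agent's mean reward exceeds that of $i$ outside $(u,v]$. Inside that window the excess is at most $\varepsilon$. On $(v,w]$, agent $s$ is worse than $i$ by at least $\kappa$. By (1),
$$\sum_{t\in(v,w]}\tilde P^{b^s}_{i,v}(a_t=s)\le\frac{R+\varepsilon L}{\kappa}.\tag{11}$$

**Applying IIA.** Inequality (8) holds for each realization, so it also holds under any click distribution. Using it in the first and third steps below,
$$\begin{aligned}
\tilde P^b_{i,u}(a_t=i)&\le\tilde P^{b^s}_{i,u}(a_t\in\{i,s\})\\
&\le\tilde P^{b^s}_{i,v}(a_t=i)+\tilde P^{b^s}_{i,v}(a_t=s)+\tau_{i,s}\\
&\le\tilde P^{b}_{i,v}(a_t\in\{i,s\})+\tilde P^{b^s}_{i,v}(a_t=s)+\tau_{i,s}.
\end{aligned}$$
Replacing $\tilde P^b$ by $P^b$ at both ends gives
$$P^b_{i,u}(a_t=i)-P^b_{i,v}(a_t=i)\le P^b_{i,v}(a_t=s)+\tilde P^{b^s}_{i,v}(a_t=s)+\tau_{i,s}+\alpha_{i,s,u}+\alpha_{i,s,v}.$$
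Sum over the at most $L$ rounds of $(v,w]$ and average over $i$ and $s$. The lemma follows from (9)–(11) and $4R\le R/\kappa$. ∎

*Proof of Theorem 6.* Since $K\le T$, both claims hold if $R>T/64$. So assume $R\le T/64$, and put $\delta=16R/T$ and $J=\lceil\log_2T\rceil$. Take $\kappa=1/4$ if the rule ignores zero bidders, and otherwise take
$$\kappa=\min\Big\{\frac14,\ \frac{\sqrt{m/R}}{96J}\Big\}.$$
Let $\varepsilon=\kappa/(16J)$. In either case $2J\alpha\le1/16$ and $J\varepsilon/\kappa=1/16$.

For $0\le j\le J$, define
$$L_j=2^j\lceil64R/\kappa\rceil,\qquad u_j(t)=L_j\Big\lfloor\frac{t-1}{L_j}\Big\rfloor,\qquad Q_j=\frac1T\sum_{t=1}^Tq_t(u_j(t)).$$
Thus $Q_j$ is the average probability of showing the best contender when her advantage began at the start of the current block of length $L_j$.

**Longest blocks.** Since $L_J\ge T$, we have $u_J(t)=0$ for all $t$. Under $P^b_{i,0}$, agent $i$ is best by a margin of $\delta$. By (1),
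$$Q_J\ge1-\frac R{\delta T}=\frac{15}{16}.\tag{12}$$

**Shortest blocks.** The law of $a_t$ under $P^b_{i,u_0(t)}$ is unchanged if the advantage of $i$ is confined to $(u_0(t),t-1]$. This window has at most $64R/\kappa$ rounds. Compare with the distribution in which all means are $1/2$, under which the probabilities of the $n$ contenders sum to at most one. Lemma 2 and Jensen's inequality give
$$Q_0\le\frac12+\delta\sqrt{\frac{128R}{\kappa n}}.\tag{13}$$

**Consecutive scales.** The times $u_{j+1}(t)$ and $u_j(t)$ differ only when $t$ lies in the second half of a block of length $2L_j$. That half, truncated at $T$, is an interval $(v,w]$ as in Lemma 7, with $u=u_{j+1}(t)$, $v=u_j(t)$ and $L=L_j$. The corresponding first halves are disjoint subsets of $[T]$, so there are at most $T/L_j$ such blocks. Hence
$$Q_{j+1}-Q_j\le2\alpha+\delta\sqrt{\frac{2R}{\varepsilon n}}+\frac\varepsilon\kappa+\frac{2R}{\kappa L_j}.$$
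The last terms sum over $j$ to at most $4R/(\kappa L_0)\le1/16$. Therefore
$$Q_J-Q_0\le\frac3{16}+\delta\sqrt{\frac{32J^3R}{\kappa n}}.\tag{14}$$

**Regret bound.** Combining (12)–(14) and using $\sqrt{128}+\sqrt{32}<17$, we get $1/4\le17\delta\sqrt{J^3R/(\kappa n)}$. Substituting $\delta=16R/T$ yields
$$R^3\ge\frac{\kappa\,nT^2}{1088^2J^3}.$$
If $\kappa=1/4$, this is the second claim, which implies the first because $K\le T$. Otherwise it reads $R^{7/2}=\Omega(n\sqrt m\,T^2/J^4)$, which is the first claim. ∎

The second bound is tight up to logarithmic factors. The matching rule separates exploration from exploitation, as does the adversarial mechanism of [4], and its regret bound is standard. We include it to verify the required properties seed by seed.

**Proposition 8.** *There is a randomized pointwise monotone IIA rule that ignores zero bidders and has adversarial regret at most $3(K\ln K)^{1/3}T^{2/3}$.*

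*Proof.* Let $\gamma=\min\{1,(K\ln K/T)^{1/3}\}$ and $\eta=\gamma^2/K$. Independently for each round, the seed selects an agent $e_t$ to explore, each with probability $\gamma/K$, or no agent with probability $1-\gamma$. It also contains independent standard Gumbel variables $G_t(i)$. Put
$$g_t(i)=(K/\gamma)\,b_i\rho_t(i)\mathbf 1\{e_t=i\}.$$
Show $e_t$ if an agent was selected. Otherwise show the maximizer of $\eta\sum_{\tau<t}g_\tau(i)+G_t(i)$, breaking ties in a fixed order.

Exploration does not depend on the bids. Each score depends on the bids only through the agent's own bid, is nondecreasing in it, and does not depend on her clicks when that bid is zero. This gives the three stated properties.

If $\gamma=1$, the regret bound is trivial. Otherwise, given the past, the maximizer has the exponential-weights distribution $p_t$. Since $\eta g_t(i)\le1$, the standard exponential-weights inequality [2] gives, for every $i$,
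$$\sum_tg_t(i)-\sum_t\langle p_t,g_t\rangle\le\frac{\ln K}\eta+\eta\sum_t\sum_jp_t(j)g_t(j)^2.$$
The estimates are unbiased and have second moments at most $K/\gamma$. Exploration costs at most $\gamma T$. The regret is therefore at most $\gamma T+\ln K/\eta+\eta KT/\gamma=3\gamma T$. ∎

## 6 Discussion

Pointwise monotonicity and IIA together cost a factor $\Theta(\sqrt{\log K})$ for stochastic clicks and a polynomial factor for adversarial clicks. Monotonicity alone permits square-root adversarial regret [7], so the polynomial loss is due to IIA.

Theorem 6 also has a consequence outside auctions. Take any adversarial bandit algorithm with at least three arms and regret $o(K^{1/3}T^{2/3}/\log T)$. On some reward sequence, improving one arm must strictly increase the probability of playing a different arm in some round. Exponential weights with full information never does this.

Our adversarial bounds match only up to logarithmic factors, and only for rules that ignore zero bidders. For rules that may use a zero bidder's clicks to choose among the other agents, we rule out square-root regret but do not determine the exponent of $T$, which lies in $[4/7,2/3]$. Also, Theorem 5 uses the pointwise conditions. We do not know whether the factor $\sqrt{\log K}$ persists under their distributional versions.

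## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] M. Babaioff, R. D. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015. arXiv:1004.3630.

[4] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *EC*, 2009. Full version: arXiv:0812.2291, May 2013.

[5] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

[6] A. Slivkins. Monotone multi-armed bandit allocations. *COLT*, open problem, 2011.

[7] Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

## A Supplementary Lemma

**Lemma 4.** *If $f_1,\dots,f_n$ depend on disjoint sets of variables and none is identically $1$, then $D(f_1\vee\dots\vee f_n)\ge\sum_iD(f_i)$.*

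*Proof.* We answer queries so that no restricted $f_i$ becomes identically $1$, and so that each answer lowers $\sum_iD(f_i)$ by at most one.

Suppose that a variable of the current restriction of $f_i$ is queried. If $D(f_i)\ge2$, some answer leaves a function of depth at least $D(f_i)-1\ge1$, which is nonconstant, and we give that answer. If $D(f_i)\le1$, we answer consistently with an input on which $f_i=0$.

After fewer queries than the initial value of $\sum_iD(f_i)$, some restricted function is still nonconstant, and all the others can still be made zero. Since the variable sets are disjoint, the OR is not yet determined. ∎
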